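# THE SAMPLED POTENTIAL WITHOUT A HESSIAN EXPANSION: A SHORT PROOF OF ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled Pragmatic Adaptation (SPA) reweights the responses of a language model by a potential fitted to $N$ sampled intents. Its main theorem states that this potential is asymptotically normal with covariance $H^{-1}\Sigma H^{-1}$. We give a short, self-contained proof. After exponentiation, the estimation error satisfies an exact linear system whose matrix is a weighted average of categorical covariances. Choosing the free additive constant of the potential suitably makes every weight at least one. Consistency, the $N^{-1/2}$ rate and the Gaussian limit then follow from one matrix inequality. The only limit theorems needed are the strong law and the central limit theorem for bounded i.i.d. vectors, together with Slutsky's theorem.

## 1 INTRODUCTION

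A language model that answers a query may favor a response that fits many similar queries equally well. SPA (Anonymous, 2027) addresses this by sampling alternative intents and fitting a *potential*, one log-weight per response, so that the reweighted response distributions have a prescribed average. The fitted potential is random, and Theorem 1 of that paper identifies its limiting distribution.

The original proof first establishes consistency through strict convexity, a common compact set for the minimizers, and uniform convergence over a finite net. It then expands the gradient and controls the Hessian at a data-dependent point. Both stages can be replaced by a subtraction of fractions.

For example, suppose that an assistant chooses between two tool calls, and that the first has probability $p$ under some intent. Multiplying its odds by $t$ changes this probability by

$$\frac{tp}{tp+1-p}-p=\frac{p(1-p)}{tp+1-p}\,(t-1).$$

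The curvature $p(1-p)$ appears without differentiation, and there is no remainder. If we label the calls so that $t\le 1$, the denominator is at most one. The change in probability therefore controls $1-t$, with no prior knowledge that $t$ is near one. The same holds for any finite number of responses.

The theorem is due to Anonymous (2027). Our contributions concern its proof:

- We prove the theorem at full strength from one exact identity, including existence, uniqueness and almost-sure consistency. No result of the source paper is used.
- We obtain the limit law of the adapted response distribution from the same identity, without the delta method.
- We show that the uniform lower bound on response probabilities can be weakened to positivity (Appendix A).

## 2 RELATED WORK

**Minimizers of convex objectives.** The simplest earlier route to the full theorem that we know is that of Hjort & Pollard (1993, Theorem 2.1), which already avoids a separate consistency argument. It combines a quadratic expansion with two lemmas. One upgrades pointwise convergence of convex functions to locally uniform convergence, and the other transfers that approximation to the minimizers. Another route is self-concordance (Bach, 2010; Ostrovskii & Bach, 2021), which compares Hessians by integrating a bound on third derivatives. These methods cover many objectives. Ours uses the particular form of softmax to dispense with those steps.

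**Entropic optimal transport.** The SPA objective is a semi-dual of entropic optimal transport with one finite marginal. González-Sanz et al. (2022) and Goldfeld et al. (2022) prove functional limit theorems for entropic potentials, the latter through an implicit function theorem and the functional delta method. Gonzalez & Mena (2026) obtain semi-discrete rates from strong concavity and localized empirical-process bounds. We treat only the finite-dimensional potential and need none of these tools.

**Exact identities for reweighting.** The identity in Proposition 1 is classical: it is the covariance form of the selection equation in population genetics (Price, 1970). The closest precedent for our use of it is Owen's (1990) bound on the Lagrange multiplier in empirical likelihood. He rewrites the estimating equation as a linear system with a weighted second-moment matrix and then bounds the denominators of the weights. We borrow that strategy. Relatedly, Maystre & Grossglauser (2015) write the likelihood equations of Luce choice models as balance equations in the multiplicative parameters, and Qu et al. (2023) connect those models to matrix scaling. What we add is the application to the sampled potential, where a normalization by the maximum bounds all denominators by one. We have not seen this proof elsewhere.

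## 3 LINEARIZING THE MARGINAL CONSTRAINT

Let $\mathcal U$ be a finite set of at least two responses, and let $\mu$ be a distribution on token sequences with finite or countable support $\mathcal M$. Each meaning $\mathbf m$ has a response distribution $S_0(\cdot\mid\mathbf m)$, and $\nu$ is a target distribution on $\mathcal U$. The assumptions are those of the original theorem: for some $\varepsilon>0$,

$$\nu_{\min}:=\min_u\nu(u)>0,\qquad S_0(u\mid\mathbf m)\ge\varepsilon\quad(u\in\mathcal U,\ \mathbf m\in\mathcal M).\tag{1}$$

For a potential $\gamma\in\mathbb R^{\mathcal U}$ and a distribution $Q$ on $\mathcal M$, define

$$r_{\mathbf m,\gamma}(u):=\frac{S_0(u\mid\mathbf m)e^{\gamma(u)}}{\sum_{u'}S_0(u'\mid\mathbf m)e^{\gamma(u')}},\qquad F_Q(\gamma):=-\langle\nu,\gamma\rangle+\mathbb E_{\mathbf m\sim Q}\log\sum_u S_0(u\mid\mathbf m)e^{\gamma(u)}.$$

Call $\gamma$ *centered* if $\mathbf 1^\top\gamma=0$. Let the columns of $B$ be an orthonormal basis of $\mathbf 1^\perp$. For a probability vector $r$, put

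$$C(r):=\operatorname{Diag}(r)-rr^\top,\qquad K(r):=B^\top C(r)B.$$

Since $v^\top C(r)v$ is the variance of $v$ under $r$, the matrix $K(r)$ is positive definite whenever $r$ has positive entries. Exponentials and logarithms of vectors act coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 The exact identity

**Proposition 1** (Exact linearization)**.** *Given potentials $\gamma,\gamma'$, set $\delta:=\gamma'-\gamma$ and $x:=\exp(\delta-(\max\delta)\mathbf 1)$. For any meaning $\mathbf m$, with $r:=r_{\mathbf m,\gamma}$,*

$$r_{\mathbf m,\gamma'}-r=\frac{C(r)B}{\langle r,x\rangle}\,B^\top x.\tag{2}$$

*Proof.* For each response $u$,

$$r_{\mathbf m,\gamma'}(u)-r(u)=\frac{r(u)x(u)}{\langle r,x\rangle}-r(u)=\frac{(C(r)x)(u)}{\langle r,x\rangle}.$$

Also $C(r)=C(r)BB^\top$, because $C(r)\mathbf 1=0$. □

**Proposition 2** (Optimal potential)**.** *Under (1), each $F_Q$ has a unique centered minimizer $\gamma$, and it satisfies $\mathbb E_Q[r_{\mathbf m,\gamma}]=\nu$.*

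*Proof.* The logarithm in $F_Q$ has bounded gradient $r_{\mathbf m,\gamma}$. Thus $F_Q$ is differentiable, with gradient $\mathbb E_Q[r_{\mathbf m,\gamma}]-\nu\in\mathbf 1^\perp$. For centered $\gamma$,

$$F_Q(\gamma)\ge\log\varepsilon+\max\gamma-\langle\nu,\gamma\rangle\ge\log\varepsilon+\nu_{\min}\|\gamma\|_\infty.\tag{3}$$

Hence a centered minimizer exists, and the gradient vanishes there.

If $\gamma,\gamma'$ are two such minimizers, multiply (2) by $B^\top$ and average over $Q$ to get $\mathbb E_Q[K(r)/\langle r,x\rangle]\,B^\top x=0$. The matrix is positive definite, so $x$ is constant. Then $\gamma'-\gamma$ is constant and centered, hence zero. □

### 3.2 Consistency and asymptotic normality

Draw $\mathbf m_1,\mathbf m_2,\ldots$ independently from $\mu$, and let $\widehat\mu_N$ be the empirical distribution of the first $N$ draws. Let $\gamma^\star$ and $\gamma_N^\star$ be the centered minimizers of $F_\mu$ and $F_{\widehat\mu_N}$. With $r_{\mathbf m}:=r_{\mathbf m,\gamma^\star}$, define

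$$H:=\mathbb E_\mu[K(r_{\mathbf m})],\qquad\Sigma:=B^\top\operatorname{Cov}_\mu(r_{\mathbf m})B.$$

The matrix $\Sigma$ may be singular.

**Theorem 1** (Asymptotic distribution; Anonymous, 2027)**.** *Under (1), $\lambda_{\min}(H)>0$, $\gamma_N^\star\to\gamma^\star$ almost surely, and*

$$\sqrt N\,B^\top(\gamma_N^\star-\gamma^\star)\xrightarrow{d}\mathcal N\big(0,H^{-1}\Sigma H^{-1}\big).$$

*Proof.* The matrix $H$ is an average of positive definite matrices, so $\lambda_{\min}(H)>0$. Write $r_i:=r_{\mathbf m_i}$ and

$$Z_N:=\frac1N\sum_{i=1}^N B^\top(\nu-r_i),\qquad H_N:=\frac1N\sum_{i=1}^N K(r_i)\succ0.$$

The $r_i$ are bounded and i.i.d., with mean $\nu$ by Proposition 2. Therefore $Z_N\to0$ and $H_N\to H$ almost surely, and $\sqrt N Z_N\xrightarrow{d}\mathcal N(0,\Sigma)$.

Set $\delta_N:=\gamma_N^\star-\gamma^\star$, $x_N:=\exp(\delta_N-(\max\delta_N)\mathbf 1)$ and $a_N:=\min x_N$. Since $\max x_N=1$, we have $0<a_N\le\langle r_i,x_N\rangle\le1$. Multiply (2) by $B^\top$ and average over the sample. The vectors $r_{\mathbf m_i,\gamma_N^\star}$ average to $\nu$, so

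$$\boxed{\;A_NB^\top x_N=Z_N,\qquad H_N\preceq A_N:=\frac1N\sum_{i=1}^N\frac{K(r_i)}{\langle r_i,x_N\rangle}\preceq\frac{H_N}{a_N}.\;}\tag{4}$$

Every coordinate of $x_N$ lies within $\|B^\top x_N\|$ of the mean of its coordinates. The lower bound in (4) thus gives

$$1-a_N\le2\|B^\top x_N\|\le\frac{2\|Z_N\|}{\lambda_{\min}(H_N)}.\tag{5}$$

Hence $a_N\to1$ almost surely and $1-a_N=O_P(N^{-1/2})$. Consistency follows because $\delta_N$ is centered: $\|\delta_N\|_\infty\le\max\delta_N-\min\delta_N=-\log a_N$.

The two bounds in (4) now give $A_N\to H$ almost surely. By Slutsky's theorem,

$$\sqrt N\,B^\top x_N=A_N^{-1}\sqrt N\,Z_N\xrightarrow{d}\mathcal N\big(0,H^{-1}\Sigma H^{-1}\big).\tag{6}$$

It remains to take logarithms. For $t>0$, the inequalities $1-1/t\le\log t\le t-1$ give $0\le t-1-\log t\le(1-t)^2/t$. Since $B^\top\mathbf 1=0$,

$$\|B^\top x_N-B^\top\delta_N\|\le\|x_N-\mathbf 1-\log x_N\|\le\sqrt{|\mathcal U|}\,\frac{(1-a_N)^2}{a_N}=O_P(N^{-1}).$$

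So (6) also holds with $\delta_N$ in place of $x_N$. □

For the observed query $\mathbf m^\star$, SPA predicts with $s_N^\star:=r_{\mathbf m^\star,\gamma_N^\star}$, whose population counterpart is $s^\star:=r_{\mathbf m^\star,\gamma^\star}$. Corollary 1 of Anonymous (2027) follows from the same identity.

**Corollary 1** (Adapted response distribution)**.** *Under (1), with $J^\star:=C(s^\star)B$,*

$$\sqrt N\,(s_N^\star-s^\star)\xrightarrow{d}\mathcal N\big(0,J^\star H^{-1}\Sigma H^{-1}(J^\star)^\top\big).$$

*Proof.* By (2), $s_N^\star-s^\star=J^\star B^\top x_N/\langle s^\star,x_N\rangle$. The denominator lies in $[a_N,1]$ and so tends to one almost surely. Apply (6) and Slutsky's theorem. □

### 3.3 Relation to earlier proofs

All the routes in Table 1 use a central limit theorem for a sample average. They differ in how they show that the estimator is near its target, and in how they linearize it there.

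| Route | Localization | Linearization |
|---|---|---|
| Anonymous (2027) | Common compact set, uniform law by a finite net, convergence of minimizers | Gradient expansion, convergence of the Hessian at a random point |
| Hjort & Pollard (1993) | Convexity lemma and nearness-of-minimizers lemma | Quadratic expansion, with mean and variance bounds on the remainder |
| Self-concordance | Third-derivative bound, integrated along a segment | Comparison of Hessians along that segment |
| Delta method for multinomial frequencies (finite $\mathcal M$ only) | Implicit function theorem and uniqueness | Derivative of the implicit solution map |
| This paper | Lower bound in (4) | Both bounds in (4), and $1-1/t\le\log t\le t-1$ |

Table 1: What each route needs beyond the classical limit theorems.

The saving comes from the fact that (4) holds for every sample and every $N$, however large the error is. The estimator enters $A_N$ only through scalar weights in $[1,1/a_N]$. The law of large numbers is therefore applied only at the fixed point $\gamma^\star$. The objective is differentiated once, to obtain the marginal constraint, and no convergence of random functions is needed.

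## 4 CONCLUSION

The limit law of the sampled potential follows from writing the marginal constraint in multiplicative coordinates and scaling the largest coordinate to one. The resulting inequality (4) gives consistency, the rate and the sandwich covariance together. Like the original theorem, the result concerns a fixed query, a fixed finite response set and independent draws. It does not cover the history-dependent weights of token-level SPA.

## A REMOVING THE UNIFORM LOWER BOUND

This extension is not needed for the original theorem.

**Proposition 3** (Positivity suffices)**.** *Proposition 2, Theorem 1 and Corollary 1 remain true if the condition $S_0(u\mid\mathbf m)\ge\varepsilon$ in (1) is replaced by $S_0(u\mid\mathbf m)>0$.*

*Proof.* Beyond positivity, $\varepsilon$ was used only in (3), to show that $F_Q(\gamma)\to\infty$ as $\|\gamma\|\to\infty$ in $\mathbf 1^\perp$. For centered $\gamma\ne0$, put

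$$R:=\max\gamma-\min\gamma\ge\|\gamma\|_\infty,\qquad L(\mathbf m):=-\log\min_uS_0(u\mid\mathbf m)<\infty.$$

The quantity $\log\sum_uS_0(u\mid\mathbf m)e^{\gamma(u)}$ lies in $[\max\gamma-R,\max\gamma]$, so $F_Q$ is finite. It is also at least $\max\gamma-L(\mathbf m)$. Since $\max\gamma-\langle\nu,\gamma\rangle\ge\nu_{\min}R$,

$$F_Q(\gamma)\ge R\Big(\nu_{\min}-\mathbb E_Q\min\{1,L(\mathbf m)/R\}\Big).$$

By bounded convergence the expectation tends to zero as $R\to\infty$, so $F_Q(\gamma)\to\infty$. □
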